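# A Tight Half-Slot Guarantee for Appointment Scheduling with Walk-ins, Patient Preferences and a Common No-show Rate

Claude

*Autonomous unpublished manuscript*

A clinic that accepts walk-ins wants to leave particular slots open, while its patients can attend only at particular times. Wang, Liu and Wan formulated the resulting problem as a stochastic integer program. We determine how well it can be solved in polynomial time. Suppose that patients show up independently with a common probability, arrivals occur at slot starts, visits last one slot, and a given schedule can be evaluated efficiently. For arbitrary preferences and arbitrarily correlated walk-ins, we find a schedule whose cost exceeds the optimum by at most the cost of delaying every patient, and the end of the session, by half a slot. With equal waiting cost rates, the result extends to general i.i.d. service times.

The constant one half is best possible. For walk-ins given as a list of scenarios, achieving any smaller constant is NP-hard, even without no-shows. This lower bound uses the NP-hardness of Unique Games, established in a 2026 preprint. Without that result, we show that constant-factor approximation is NP-hard already for independent Poisson walk-ins. We also show that when show-up probabilities vary by patient or by slot, the approximation threshold rises to \(N^{1/2\pm o(1)}\) slots per patient for \(N\) appointments.

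*Key words:* appointment scheduling, walk-ins, patient preferences, multimodularity, approximation algorithms

## 1. Introduction

An appointment has to suit two parties. The patient has work, transport and family obligations, and regards some times as inconvenient or impossible. The provider wants arrivals spaced so that little time is lost to waiting, idling and overtime. Walk-ins sharpen this conflict, because the slots that the provider would like to leave open for them may be the only ones that some patients can attend.

Wang et al. (2020) study appointment schedules in the presence of walk-ins. Section 7.3 of their working paper adds a cost for assigning each patient to each slot, and Section 7.2 lets show-up probabilities depend on the patient and the slot. Their method for these models is integer programming, with no polynomial bound on the running time. Each side of the problem is tractable alone. Identical patients without preferences can be scheduled by discrete convex optimization, and preferences without uncertainty give a minimum-cost flow problem. We ask how well a clinic can do when it faces both.

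Our main result is an exact answer for a common show-up probability. Call the *error per patient* the excess cost of a schedule over the optimum, divided by the cost of delaying every patient and the end of the session by one slot. Table 1 summarizes what we prove.

**Table 1. Error per patient with one-slot visits, arrivals at slot starts and walk-ins given as a list of scenarios**

| Show-up probabilities | Preferences | Achievable in polynomial time | NP-hard |
|---|---|---|---|
| Common | One time window per patient | \(0\) | – |
| Common | Arbitrary | \(1/2\) | \(1/2-\varepsilon\), via Unique Games |
| Patient- or slot-dependent | Arbitrary | \(8\sqrt N\), in expectation | \(N^{1/2-\varepsilon}\) |

The second row is the main contribution. Its upper bound does not deteriorate with the length of the session, the load or the dependence among walk-ins, and it extends to any number of providers and days. The algorithm rounds a convex relaxation, measuring cumulative bookings from a suitably chosen point of the session. Averaging over this point produces the constant one half. The lower bound shows that no efficient method improves on it.

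Section 2 discusses earlier work and Section 3 sets up the model. Section 4 presents the algorithm, and Section 5 the lower bounds. Section 6 treats extensions, and Section 7 concludes. All proofs are in the Appendix.

## 2. Literature Review

Three streams of research are relevant. The first optimizes in-clinic waiting through multimodularity or L-convexity (Hajek 1985, Murota 2003). Kaandorp and Koole (2007) bring this approach to slot-based schedules. Begen and Queyranne (2011) obtain a polynomial algorithm for a fixed order of jobs. Wang et al. (2020) and Zacharias and Yunes (2020) establish multimodularity with no-shows and walk-ins, the latter for general service times. Our Lemma 1 is a version of their results. These methods choose how many patients come at each time, or when patients in a given order come. They do not cover arbitrary patient-slot costs.

The second stream models patients' choices among appointments; see Gupta and Wang (2008), Feldman et al. (2014) and Liu et al. (2019). It concentrates on the booking process and does not model the queue inside the session. Models that combine the queue with individual attributes are handled by local search, conic programming or integer programming (Zeng et al. 2010, Kong et al. 2020, Khalilpourazari and Hashemi Doulabi 2026). Zeng et al. show that heterogeneous no-shows destroy multimodularity. We know of no earlier polynomial-time guarantee or approximation threshold for arbitrary preferences together with a stochastic queue.

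The third stream supplies our tools. Rounding a fractional assignment by a flow, at the price of one extra job, goes back to Shmoys and Tardos (1993). Our main reduction uses the subcube test of Bansal and Khot (2009), in the larger-alphabet form of Svensson (2013), and a theorem of Mossel et al. (2010). It starts from Unique Games, conjectured to be NP-hard by Khot (2002) and proved so in the preprint OpenAI (2026). What we add is the shifted rounding with its queueing analysis, and a queueing construction that attains the same constant.

## 3. Basic Model

One provider works a session \([0,T]\), in which slot \(t\) is the interval \([t-1,t)\). There are \(N\) patients to book. Let \(z_{t,i}=1\) if patient \(i\) is booked at the start of slot \(t\). This incurs a preference cost \(f_{t,i}\in[0,\infty]\). The patient *accepts* the slots of finite cost, and accepts at least one. Several patients may share a slot.

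Each booked patient shows up punctually with probability \(p\). Walk-ins arrive in \([0,T)\) according to an arbitrary process, whose total count has mean \(N_W\) and finite variance. All service times are positive and i.i.d., with mean \(\mu\) and finite variance. The show-up indicators, the service times and the walk-in process are mutually independent. The provider never interrupts a visit, never idles while someone waits, and takes booked patients first.

Let \(\Gamma_S\) and \(\Gamma_W\) be the expected total waits of booked patients and of walk-ins. Let \(\Gamma_I\) and \(\Gamma_O\) be the expected idle time and overtime. For cost rates \(0\le C_W\le1\) and \(C_I,C_O\ge0\), the problem is

\[
\mathrm{OPT}=\min\Big\{F(z):\ \sum_t z_{t,i}=1\ \ \forall i,\quad z_{t,i}\in\{0,1\}\Big\},\tag{P1}
\]

where

\[
F(z)=f\cdot z+\Gamma_S+C_W\Gamma_W+C_I\Gamma_I+C_O\Gamma_O .
\]

Variables of infinite cost are fixed at zero. We write \(C_D=C_I+C_O\) and

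\[
\bar N=N+C_WN_W+C_D .
\]

The error per patient of a schedule is \((F(z)-\mathrm{OPT})/\bar N\).

**Assumption 1.** Either (a) all service times equal one and walk-ins arrive at slot starts, or (b) \(C_W=1\).

We call case (a) the *slotted model*. It is the model of Wang et al., except that we do not require walk-in counts to be independent across slots.

The queue depends on \(z\) only through the cumulative bookings \(X_t(z)=\sum_{s\le t}\sum_i z_{s,i}\), for \(t=0,\dots,T\). More generally, a *template* is an integer vector with \(X_0\le\dots\le X_T\). It books \(X_t-X_{t-1}\) patients in slot \(t\), and we allow \(X_0\ne0\). The expected number served is \(n(X)=p(X_T-X_0)+N_W\). For any vector indexed by \(0,\dots,T\), we write \(X(u)=X_t\) when time \(u\) lies in slot \(t\), with \(X(u)=X_0\) for \(u<0\) and \(X(u)=X_T\) for \(u\ge T\).

Let \(\Gamma=\Gamma_S+\Gamma_W\), and let \(\Gamma_0\) be the expected total wait if the walk-ins were deleted. In the slotted model \(\Gamma_S=\Gamma_0\). Also, \(\Gamma_I=T+\Gamma_O-\mu n(X)\). Under Assumption 1 we therefore have \(F(z)=f\cdot z+G(X(z))\), where

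\[
G(X)=(1-C_W)\Gamma_0(X)+C_W\Gamma(X)+C_D\Gamma_O(X)+C_I\big(T-\mu n(X)\big).\tag{1}
\]

**Assumption 2.** The data are rational, and \(G\) can be evaluated exactly in polynomial time.

The usual forward recursion for the workload distribution does this when arrival and service times are integers, and walk-ins are given by a list of scenarios or by independent slot counts. Here counts and service times have finite supports written in unary.

## 4. Solution Approach

### 4.1. A Convex Relaxation

Write \(\wedge\) and \(\vee\) for the coordinatewise minimum and maximum.

**Lemma 1.** For all templates \(X\) and \(Y\), we have \(G(X+\mathbf 1)=G(X)\) and \(G(X\wedge Y)+G(X\vee Y)\le G(X)+G(Y)\).

Thus \(G\) is L-convex. For an L-convex function, the extension

\[
\hat G(X)=\int_0^1G\big(\lfloor X+\theta\mathbf 1\rfloor\big)\,d\theta
\]

is convex on the convex hull of the domain (Murota 2003, Section 7.7). It agrees with \(G\) at integer points. Hence

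\[
\min\Big\{f\cdot z+\hat G(X(z)):\ \sum_tz_{t,i}=1\ \ \forall i,\quad z\ge0\Big\}\tag{P2}
\]

is a convex relaxation of (P1). Let \(z^*\) be an optimal solution and \(\mathrm{Val}\le\mathrm{OPT}\) its value. For \(\theta\in[0,1)\), put

\[
X^*=X(z^*),\qquad Y^\theta=\lfloor X^*+\theta\mathbf 1\rfloor,\qquad \varphi^\theta=X^*+\theta\mathbf 1-Y^\theta .
\]

For the simplest preferences, the templates \(Y^\theta\) already solve the problem.

**Proposition 1.** Suppose Assumptions 1 and 2 hold and each patient accepts exactly an interval of slots, all at zero cost. Then \(\mathrm{Val}=\mathrm{OPT}\), and (P1) is solvable in polynomial time.

### 4.2. Shifted Rounding

In general, the patients cannot fill any \(Y^\theta\) at a reasonable preference cost. They can, however, fill a template that runs at most one patient ahead of it. The next lemma bounds the cost of running ahead. Let \(b_Y(u)\) be the probability that the provider is busy at time \(u\) under \(Y\).

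**Lemma 2.** Let \(X\) and \(Y\) be templates with \(d=X-Y\in\{0,1\}^{T+1}\). Then

\[
\Gamma(X)\le\Gamma(Y)+p\int_0^\infty d(u)\,b_Y(u)\,du,\qquad \Gamma_O(X)\le\Gamma_O(Y)+p\mu\, d_T .
\]

To obtain such a template, choose \(r\in\{0,\dots,T\}\) minimizing \(\varphi^\theta_r\), and count bookings from \(r\). Define

\[
d_t(z)=\big(X_t(z)-X_r(z)\big)-\big(Y^\theta_t-Y^\theta_r\big).
\]

Let \(\mathcal P_\theta\) be the set of feasible solutions of (P2) with \(0\le d_t(z)\le1\) for all \(t\).

**Lemma 3.** The polytope \(\mathcal P_\theta\) has integral vertices and contains \(z^*\). Moreover, \(d_t(z^*)\le\varphi^\theta_t\) for all \(t\).

A random vertex with mean \(z^*\) is thus ahead at time \(u\) with probability at most \(\varphi^\theta(u)\), which averages to one half. We also need it to be ahead during at most half of the *busy* time. This is so because a small fractional part means that a patient has just been booked.

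**Lemma 4.**
\[
\int_0^1\!\int_0^\infty\varphi^\theta(u)\,b_{Y^\theta}(u)\,du\,d\theta\le\frac{\mu}{2}\,n(X^*).
\]

These lemmas lead to the following procedure.

**Shifted Rounding Algorithm**

1. Solve (P2) to obtain \(z^*\).
2. For each of the at most \(T\) distinct templates \(Y^\theta\), write \(z^*\) as a convex combination of at most \(NT+1\) vertices of \(\mathcal P_\theta\).
3. Return the cheapest schedule among all these vertices.

**Theorem 1.** Under Assumptions 1 and 2, the algorithm runs in polynomial time and returns a schedule \(z\) with

\[
F(z)\le\mathrm{Val}+\frac{p\mu}{2}\big(pN+C_WN_W+C_D\big)\le\mathrm{OPT}+\frac\mu2\,\bar N .
\]

## 5. Limits of Approximation

Throughout this section we use the slotted model with \(p=1\) and \(f_{t,i}\in\{0,\infty\}\). The cost rates are arbitrary constants with \(C_W>0\). If \(Z_t\) denotes the number of arrivals in the first \(t\) slots minus \(t\), the number waiting during slot \(t\) is

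\[
y_t=Z_t-\min_{0\le s\le t}Z_s .\tag{2}
\]

### 5.1. The Constant One Half

An instance of Unique Games is a bipartite multigraph with a permutation \(\pi_e\) of \(\{1,\dots,R\}\) on each edge. A labeling \(\ell\) of the vertices satisfies the edge \(e=(u,v)\) if \(\pi_e(\ell(v))=\ell(u)\).

**Unique Games Theorem** (OpenAI 2026). For every \(\zeta\in(0,1/2)\) there is an \(R\) for which it is NP-hard to distinguish instances in which some labeling satisfies at least a \(1-\zeta\) fraction of the edges from instances in which none satisfies more than a \(\zeta\) fraction.

Only part (b) below depends on this result.

**Theorem 2.** Fix \(\varepsilon>0\), and let walk-ins be given as a list of scenarios.

(a) There are instances with \(\mathrm{OPT}>\mathrm{Val}+(1/2-\varepsilon)\bar N\).

(b) It is NP-hard to find a schedule with \(F(z)\le\mathrm{OPT}+(1/2-\varepsilon)\bar N\).

Both parts use one construction. Informally, each patient can come only at one minute of the hour, while the clinic wants the same minute used in hours that the walk-ins link together.

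Fix an integer \(K\ge14\). We start from a list of *cells*, divided into consecutive groups of \(K\). Each cell \(c\) has a positive integer weight \(w_c\), constant within its group. We are also given a distribution of nonempty sets \(S\) of cells. The session consists of \(K^2\) identical *rounds*, built as follows.

- **Slots.** Each cell \(c\) in turn contributes blocks \((c,1),\dots,(c,K)\) of \(Kw_c\) slots each, followed by one spare slot.
- **Patients.** For each group and each \(j\), one patient accepts exactly the first slots of that round's blocks \((c,j)\) with \(c\) in the group.
- **Walk-ins.** One walk-in is due in each slot of each block. Once for the whole session, we draw \(S\) and an independent uniform \(j\in\{1,\dots,K\}\). In every round and for every \(c\in S\), the first walk-in of block \((c,j)\) comes one slot late.

Note that \(T=N+N_W\) and \(K^2N\le N_W\). Hence \(\bar N/(C_WN_W)\to1\) as \(K\to\infty\).

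For a schedule of one round, let \(h_{c,j}\) be the number of its appointments up to and including block \((c,j)\), minus the number of its cells before \(c\). Every feasible schedule satisfies \(|h_{c,j}|\le K\). Each group has exactly one appointment in its \(j\)th blocks, so for each group there is a number \(m\) with

\[
\frac1K\sum_{c\,\in\text{ group}}h_{c,j}=m+\frac jK,\qquad j=1,\dots,K.\tag{3}
\]

Let \(\bar h\) be the average of \(h_{c,j}\) over all \(c\) and \(j\), with weights \(w_c\). Define

\[
\Delta(h)=\bar h-\mathbb E\min_{c\in S}h_{c,j}.
\]

A *pattern* \(\psi\) places one appointment in each cell \(c\), at the start of block \((c,\psi(c))\), so that \(h_{c,j}=\mathbf 1\{\psi(c)\le j\}\). The patients can fill it if \(\psi\) is one-to-one on each group. The next lemma says that the average wait is essentially \(1+\Delta\).

**Lemma 5.** (a) A template that repeats one pattern in every round has
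\[
G\le C_WN_W\big(1+\Delta(h)+1/K\big)+C_D .
\]
(b) If \(\Delta_0\in[0,1]\) and \(\Delta(h)\ge\Delta_0\) for every feasible schedule of a round, then
\[
\mathrm{OPT}\ge C_WN_W(1+\Delta_0-3/K).
\]

The constant one half comes from (3). The smallest of several integers is at most their mean rounded down, and for every real \(m\),

\[
\frac1K\sum_{j=1}^K\operatorname{frac}\Big(m+\frac jK\Big)\ge\frac12-\frac1{2K}.\tag{4}
\]

The reduction arranges that this loss can be avoided only by encoding a good labeling.

### 5.2. Independent Walk-ins

The construction above uses correlated walk-ins. With independent walk-ins, a constant error per patient is still unavoidable, and no constant approximation ratio is possible unless P = NP.

**Theorem 3.** Let the walk-in counts be independent Poisson variables with slot-dependent means, and let each patient accept at most three slots.

(a) For every \(\varepsilon>0\), it is NP-hard to find a schedule with \(F(z)\le N^{1/4-\varepsilon}\,\mathrm{OPT}\).

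(b) For some \(\varepsilon_0>0\), it is NP-hard to find a schedule with \(F(z)\le\mathrm{OPT}+\varepsilon_0\bar N\).

## 6. Extension

### 6.1. Several Providers and Days

Patients often care about the provider and the day as well as the time. Suppose there are \(J\) sessions with separate queues. Each has its own length, show-up probability, service time distribution and walk-in process. Preference costs range over the slots of all sessions.

**Corollary 1.** If each session satisfies Assumptions 1 and 2, one can find in polynomial time a schedule of cost at most
\[
\mathrm{OPT}+\frac{\mu_{\max}}2\,(N+C_WN_W+JC_D),
\]
where \(\mu_{\max}\) is the largest mean service time and \(N_W\) counts the walk-ins of all sessions.

### 6.2. Random Service Times with Unequal Waiting Costs

Outside Assumption 1, a booked patient may wait for a walk-in whose visit has begun, and this affects the cost. The error per patient remains bounded, though we do not claim that the following constant is tight.

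**Corollary 2.** Suppose Assumption 2 holds and service times are at most \(\sigma_{\max}\). For any \(C_W\in[0,1]\), the algorithm applied to \(f\cdot z+G(X(z))\) returns a schedule with
\[
F(z)\le\mathrm{OPT}+\frac\mu2\bar N+(1-C_W)\,pN\sigma_{\max}.
\]

### 6.3. Heterogeneous No-shows

Now let patient \(i\), if booked in slot \(t\), show up independently with probability \(p_{t,i}\). Replacing show-ups by their means gives a linear program. Rounding it independently is crude, but no efficient method achieves a better exponent.

**Theorem 4.** Consider the slotted model with fixed cost rates and walk-ins given as a list of scenarios.

(a) A randomized polynomial-time algorithm achieves \(\mathbb EF(z)\le\mathrm{OPT}+8\sqrt N\,\bar N\).

(b) For every \(\varepsilon>0\), it is NP-hard to achieve \(F(z)\le\mathrm{OPT}+N^{1/2-\varepsilon}\bar N\). This holds without walk-ins, with \(f_{t,i}\in\{0,\infty\}\) and \(p_{t,i}\in\{1/2,1\}\), whether \(p_{t,i}\) depends only on the patient or only on the slot.

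## 7. Conclusion

In the slotted model with a common show-up probability, arbitrary preferences can be reconciled with arbitrary walk-in scenarios to within half a slot per patient. By the Unique Games Theorem, this constant is optimal unless P = NP. The common probability matters: allowing just two values raises the threshold to roughly \(\sqrt N\) slots.

Two questions remain open. For independent walk-ins we show that the best constant is positive, but we do not identify it. For a fixed \(p<1\), we do not know whether the bound of Theorem 1 is tight.

## Appendix. Proofs of the Results

### A.1. Proof of Lemma 1

Adding \(\mathbf 1\) does not change the bookings, which gives the first claim.

Number the patients so that \(X_{t-1}+1,\dots,X_t\) are due in slot \(t\). Let \(\xi_k\), \(k\in\mathbb Z\), be the i.i.d. work brought by patient \(k\), equal to zero for a no-show. Define \(\Xi(0)=0\) and \(\Xi(k)-\Xi(k-1)=\xi_k\). Let \(B(u)\) be the walk-in work arriving by time \(u\). The workload at time \(u\ge0\) is

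\[
V_X(u)=\Xi(X(u))+B(u)-u+I_X(u),\qquad I_X(u)=\sup_{0\le s\le u}\big\{s-B(s-)-\Xi(X(s-))\big\}.\tag{5}
\]

Since \(\Xi\) is nondecreasing, \(I_{X\wedge Y}=\max(I_X,I_Y)\) and \(I_{X\vee Y}\le\min(I_X,I_Y)\). The term \(\Xi(X(u))\) depends on a single coordinate. Thus \(V_X(u)\) is submodular in \(X\) on every sample path, and \(\Gamma_O(X)=\mathbb EV_X(T)\) is submodular.

A patient with wait \(w\) and service time \(\sigma\) contributes \(\sigma w+\sigma^2/2\) to the integral of the workload. A patient's own service time is independent of that patient's wait, so

\[
\mathbb E\int_0^\infty V_X(u)\,du=\mu\Gamma(X)+\tfrac12n(X)\,\mathbb E\sigma^2 .\tag{6}
\]

Since \(n\) is affine, \(\Gamma\) is submodular. Deleting the walk-ins gives the same for \(\Gamma_0\), and (1) completes the proof. Q.E.D.

### A.2. Proof of Lemma 2

In (5) we have \(I_X\le I_Y\). The term \(\Xi(X_T)\) exceeds \(\Xi(Y_T)\) by \(p\mu d_T\) in expectation. This proves the overtime bound.

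Identity (6) also holds under first-come, first-served, so we may compute \(\Gamma\) under that order. We use a different coupling for this part. Give booked patient \(k\) the same show-up indicator \(\gamma_k\) in both systems, and use the same walk-in arrival times. If \(d_0=1\) and \(\gamma_{Y_0+1}=1\), let that patient arrive and finish before time zero in system \(X\), without waiting. The cumulative arrivals then satisfy

\[
A_X(u)=A_Y(u)+d(u)\gamma_{Y(u)+1},\qquad u\ge0 .
\]

In each system, give the \(k\)th arrival the \(k\)th term of one independent sequence of service times. Each system has its correct law.

The \(k\)th arrival is no later in \(X\) than in \(Y\). By induction on \(k\), neither is the \(k\)th departure. The numbers of patients present therefore satisfy \(L_X(u)\le L_Y(u)+d(u)\gamma_{Y(u)+1}\), and so

\[
(L_X(u)-1)^+\le(L_Y(u)-1)^++d(u)\,\gamma_{Y(u)+1}\,\mathbf 1\{L_Y(u)\ge1\}.
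\]

Patient \(Y(u)+1\) is not due in system \(Y\) by time \(u\), so \(\gamma_{Y(u)+1}\) is independent of \(L_Y(u)\). Take expectations and integrate over \(u\). Q.E.D.

### A.3. Proof of Lemma 3

We have \(d_t(z^*)=\varphi^\theta_t-\varphi^\theta_r\), which lies in \([0,\varphi^\theta_t]\) by the choice of \(r\).

Each constraint on \(d_t\) puts integer bounds on the sum of the variables in slots \(r+1,\dots,t\) if \(t>r\), or in slots \(t+1,\dots,r\) if \(t<r\). These sets of variables form a laminar family. The sets belonging to individual patients form another. The incidence matrix of the union of two laminar families is totally unimodular (Schrijver 2003, Chapter 41), so the vertices are integral. Q.E.D.

### A.4. Proof of Lemma 4

Fix \(u\ge0\). When \(\theta\) is uniform, \(\varphi=\varphi^\theta(u)\) is uniform on \([0,1)\) and determines \(\theta\). For \(s\le u\), the number of appointments in \([s,u]\) is

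\[
Y^\theta(u)-Y^\theta(s-)=-\big\lfloor\varphi+X^*(s-)-X^*(u)\big\rfloor ,
\]

which is nonincreasing in \(\varphi\).

By (5), the workload at \(u\) is the supremum over \(s\) of the work arriving in \([s,u]\) minus \(u-s\). Couple the systems for different \(\varphi\) by numbering patients backward from the last one due by \(u\). The workload is then nonincreasing in \(\varphi\) on every path. Hence \(b_{Y^\theta}(u)\) is nonincreasing in \(\varphi\), and Chebyshev's association inequality gives

\[
\int_0^1\varphi^\theta(u)\,b_{Y^\theta}(u)\,d\theta\le\frac12\int_0^1b_{Y^\theta}(u)\,d\theta .
\]

Finally, \(\int_0^\infty b_Y(u)\,du=\mu n(Y)\), and the average of \(Y^\theta\) is \(X^*\). Q.E.D.

### A.5. Proof of Theorem 1

Draw \(\theta\) uniformly. Then draw a vertex \(z\) of \(\mathcal P_\theta\) according to the convex combination in Step 2, so that \(\mathbb E[z\mid\theta]=z^*\).

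The template \(Y^\theta+d(z)\) differs from \(X(z)\) by a multiple of \(\mathbf 1\), so it has the same cost. By Lemma 3, \(d(z)\) is a 0–1 vector with \(\mathbb E[d(z)\mid\theta]\le\varphi^\theta\). Apply Lemmas 2 and 4, once with the walk-ins and once without:

\[
\begin{aligned}
\mathbb E\,\Gamma(X(z))&\le\mathbb E\,\Gamma(Y^\theta)+\tfrac12p\mu\,(pN+N_W),\\
\mathbb E\,\Gamma_0(X(z))&\le\mathbb E\,\Gamma_0(Y^\theta)+\tfrac12p\mu\,pN,\\
\mathbb E\,\Gamma_O(X(z))&\le\mathbb E\,\Gamma_O(Y^\theta)+\tfrac12p\mu .
\end{aligned}
\]

The affine term of (1) has the same mean at \(X(z)\) and at \(Y^\theta\), and \(\mathbb E\,f\cdot z=f\cdot z^*\). Adding with the weights in (1) bounds \(\mathbb EF(z)\) as claimed. The cheapest vertex does at least as well.

For the running time, \(\hat G\) is affine on each simplex obtained by fixing the integer parts of \(X\) and the order of its fractional parts. These simplices triangulate the cone \(X_0\le\dots\le X_T\). At any point, \(T+2\) values of \(G\) therefore give a supporting affine function of polynomial bit size. This is a separation oracle for the epigraph. The ellipsoid method then solves (P2) exactly, and the convex combinations can also be found in polynomial time (Grötschel et al. 1988, Chapter 6). The minimizers of \(\varphi^\theta_r\) depend on \(\theta\) only through \(Y^\theta\), so one polytope per distinct template suffices. Q.E.D.

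### A.6. Proof of Proposition 1

Suppose that \(k\) patients have windows contained in slots \(s+1,\dots,t\). Then \(X^*_t-X^*_s\ge k\). As \(k\) is an integer, \(Y^\theta_t-Y^\theta_s\ge k\) for every \(\theta\).

Any union of windows splits into disjoint intervals, so these inequalities imply Hall's condition. Since \(Y^\theta\) has exactly \(N\) appointments, a matching fills it at zero preference cost. The cheapest \(Y^\theta\) costs at most \(\hat G(X^*)=\mathrm{Val}\). Q.E.D.

### A.7. Proof of Lemma 5

In block \((c,j)\) we have \(Z_t=h_{c,j}\), except in a first slot whose walk-in is late, where \(Z_t=h_{c,j}-1\). In the spare slot of cell \(c\) we have \(Z_t=h_{c,K}-1\). Write \(M=\min_{c\in S}h_{c,j}\) for the drawn \(S\) and \(j\).

(a) For a pattern, \(M\in\{0,1\}\) and all \(Z_s\ge M-1\). By (2), \(y_t\le h_{c,j'}+1-M\) in every block \((c,j')\). Also \(y_t\le1\) in each of the \(N\) spare slots, which include the last slot. Hence \(\Gamma\le N_W(1+\Delta(h))+N\) and \(\Gamma_O\le1\). Moreover \(\Gamma_0=0\), and the last term of (1) vanishes.

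(b) Let \(h^l\) and \(M^l\) refer to round \(l\). In that round \(Z\) takes the value \(M^l-1\). So in block \((c,j')\) of round \(l+1\) we have \(y_t\ge h^{l+1}_{c,j'}+1-M^l\), less one if the slot's walk-in is late. At most \(N\) walk-ins are late. Each round has \(N_W/K^2\) block slots, and therefore

\[
\begin{aligned}
\Gamma&\ge\frac{N_W}{K^2}\sum_{l=1}^{K^2-1}\big(1+\Delta(h^l)+\bar h^{l+1}-\bar h^l\big)-N\\
&\ge\frac{N_W}{K^2}\big((K^2-1)(1+\Delta_0)-2K-1\big)\ \ge\ N_W(1+\Delta_0-3/K).
\end{aligned}
\]

The claim follows from \(F\ge C_W\Gamma\). Q.E.D.

### A.8. Proof of Theorem 2

**Part (a).** Take one group with unit weights, and let \(S\) always be the whole group. By (3) and (4), every feasible round has \(\Delta\ge1/2-1/(2K)\).

In (P2), spread each patient uniformly over the \(K\) accepted slots. For this fractional solution \(z\), each template \(\lfloor X(z)+\theta\mathbf 1\rfloor\) repeats a constant pattern, for which \(\Delta=0\). Lemma 5 gives
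\[
\mathrm{OPT}-\mathrm{Val}\ge C_WN_W(1/2-5/K)-C_D .
\]
Take \(K\) large.

**Part (b).** Set \(\eta=1/K\), \(\delta=1/K^2\) and \(\rho=\sqrt{1-\eta}\). Identify \(\mathbb Z_K\) with \(\{1,\dots,K\}\). A *random subcube* \(Q\subseteq\mathbb Z_K^R\) leaves each coordinate free with probability \(\eta\), independently, and otherwise fixes it at a uniform value.

*Step 1: functions without influential coordinates.* We use Theorem 4.9 of Mossel et al. (2010) in the following form. Fix a finite probability space \(\Omega\) and \(\rho,\delta\in(0,1)\). There are \(\tau,\kappa>0\), independent of \(R\), with this property. Let \(g:\Omega^R\to[0,1]\) have mean \(\delta\) and influences \(\mathbb E\operatorname{Var}_{x_i}g\le\tau\) for all \(i\). If each coordinate is revealed independently with probability \(\rho\), then the conditional mean of \(g\) is below \(\kappa\) with probability at most \(\delta\).

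For \(g:\mathbb Z_K^R\to[0,1]\), let \(g=\sum_Ag_A\) be its orthogonal decomposition over sets \(A\) of coordinates, and put
\[
\mathcal I_i(g)=\sum_{A\ni i}\rho^{|A|}\|g_A\|_2^2 .
\]
This quantity is convex in \(g\) and at most one, and \(\sum_i\mathcal I_i(g)\le1/(1-\rho)\). We claim that, for suitable \(\tau,\kappa>0\) depending only on \(K\),

\[
\mathbb Eg\ge\delta\ \text{ and }\ \max_i\mathcal I_i(g)\le\tau\quad\Longrightarrow\quad\Pr_Q\big(\mathbb E[g\mid Q]<\kappa\big)\le\delta .\tag{7}
\]

Scaling \(g\) down, we may assume its mean is \(\delta\). Let \(\Omega=\mathbb Z_K\cup\{*\}\), where \(*\) has probability \(1-\rho\) and the other points are equally likely. Define \(\tilde g\) on \(\Omega^R\) by averaging \(g\) over the starred coordinates. Its orthogonal components are \(g_A\,\mathbf 1\{\text{no coordinate of }A\text{ is starred}\}\), so its influences equal \(\mathcal I_i(g)\). Revealing coordinates of \(\tilde g\) with probability \(\rho\) fixes each coordinate of \(g\) with probability \(\rho^2=1-\eta\). The cited theorem applied to \(\tilde g\) gives (7).

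Choose \(k\) with \((1-\kappa)^k\le\delta\), and set \(\Lambda=2K(2K+1)/(\tau(1-\rho))\). Then choose \(\zeta>0\) with \(k\zeta\le1/K\) and \(2\Lambda\zeta/\tau\le\delta\). Take a Unique Games instance for this \(\zeta\), without isolated vertices.

*Step 2: the cells.* The cells are the pairs \((v,x)\), where \(v\) is a right vertex and \(x\in\mathbb Z_K^R\). The weight of \((v,x)\) is the degree of \(v\). The groups are the sets \(\{(v,x+s\mathbf 1):s\in\mathbb Z_K\}\). For an edge \(e\), define \(x^e\) by \((x^e)_i=x_{\pi_e(i)}\).

To draw \(S\), pick a left vertex \(u\) with probability proportional to its degree. Then pick independent uniform edges \(e_1,\dots,e_k\) at \(u\), with right ends \(v_1,\dots,v_k\), and an independent random subcube \(Q\). Let

\[
S=\{(v_l,x^{e_l}):\ 1\le l\le k,\ x\in Q\}.
\]

Since \(K\), \(k\) and \(R\) are constants, the instance and its scenario list have polynomial size.

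For \(x\) uniform in \(Q\), the cell \(c_1=(v_1,x^{e_1})\) lies in \(S\) and is distributed in proportion to the weights. Writing \(U=h_{c_1,j}\) and \(M=\min_{c\in S}h_{c,j}\), we have

\[
\Delta(h)=\mathbb E[U-M],\qquad U\ge M .\tag{8}
\]

*Step 3: completeness.* Suppose \(\ell\) satisfies at least a \(1-\zeta\) fraction of the edges. The pattern \(\psi(v,x)=x_{\ell(v)}\) is one-to-one on each group, so it is feasible. If all of \(e_1,\dots,e_k\) are satisfied and \(Q\) fixes coordinate \(\ell(u)\), then \(\psi\) is constant on \(S\). By (8), \(\Delta\le k\zeta+\eta\le2/K\). Lemma 5(a) gives

\[
\mathrm{OPT}\le C_WN_W(1+3/K)+C_D .\tag{9}
\]

*Step 4: soundness.* Suppose no labeling satisfies more than a \(\zeta\) fraction of the edges. Fix any feasible round. For integers \(|a|\le K\), define

\[
\chi_{v,j,a}(x)=\mathbf 1\{h_{(v,x),j}\le a\},\qquad g_{u,j,a}(x)=\mathbb E_{e=(u,v)}\,\chi_{v,j,a}(x^e),
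\]

where \(e\) is a uniform edge at \(u\). Call \(u\) *marked* if \(\mathcal I_i(g_{u,j,a})>\tau\) for some \(i,j,a\), and give it such an \(i\) as its label.

By convexity, at least a \(\tau/2\) fraction of the edges \(e=(u,v)\) at a marked vertex have \(\mathcal I_{\pi_e^{-1}(i)}(\chi_{v,j,a})\ge\tau/2\). For each \(v\), list the coordinates \(i'\) with \(\mathcal I_{i'}(\chi_{v,j,a})\ge\tau/2\) for some \(j,a\). The list has at most \(\Lambda\) entries. Label \(v\) by a uniform entry, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least \(\Pr(u\text{ marked})\,\tau/(2\Lambda)\). Hence \(\Pr(u\text{ marked})\le\delta\).

Now condition on an unmarked \(u\) and on \(j\). The cells of each \(v\) form a union of groups, so (3) gives \(\mathbb EU=m_u+j/K\), with \(m_u\) independent of \(j\). Let \(a\) be the least integer with \(\Pr(U\le a)\ge\delta\). Since \(|U|\le K\), we have \(\mathbb EU\ge a-2K\delta\), that is,

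\[
a\le\lfloor\mathbb EU+2K\delta\rfloor .
\]

The function \(g_{u,j,a}\) has mean at least \(\delta\). By (7), its mean on \(Q\) is at least \(\kappa\) with probability at least \(1-\delta\). Given such a \(Q\), each edge \(e_l\) independently contributes a cell with \(h_{c,j}\le a\) with probability at least \(\kappa\). Thus \(\Pr(M>a)\le2\delta\), and \(\mathbb EM\le a+4K\delta\). It follows that

\[
\mathbb E[U-M\mid u,j]\ge\operatorname{frac}(m_u+2K\delta+j/K)-6K\delta .
\]

Average over \(j\) using (4). Marked vertices contribute a nonnegative amount by (8), so

\[
\Delta(h)\ge(1-\delta)\Big(\frac12-\frac1{2K}-\frac6K\Big)\ge\frac12-\frac7K .
\]

Lemma 5(b) gives \(\mathrm{OPT}\ge C_WN_W(3/2-10/K)\).

For large \(K\), this exceeds the bound (9) by more than \((1/2-\varepsilon)\bar N\). The cost of a schedule can be computed from the scenario list, so an algorithm with the stated error would distinguish the two cases. Q.E.D.

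### A.9. Proof of Theorem 3

Consider 3-CNF formulas in which each variable occurs five times. It is NP-hard to distinguish satisfiable ones from those in which every assignment falsifies a fixed positive fraction of the clauses (Feige 1998).

Replace the five occurrences of each variable by five copies, joined in a cycle of implications. An assignment falsifying \(k\) new clauses has at most \(k\) nonconstant cycles, and so yields an assignment falsifying at most \(6k\) original clauses. After negating variables where needed, each of the \(n\) variables occurs twice positively and once negatively. In the unsatisfiable case every assignment falsifies at least \(\varepsilon_1n\) clauses, for a constant \(\varepsilon_1>0\).

*Construction.* Fix an integer \(H\ge2\). Each variable gets a segment consisting, in order, of slots \(a\) and \(b\), then \(H^3\) filled slots, a slot \(c\), then \(H^4\) filled slots, and one spare slot. Each filled slot has a patient who accepts nothing else. Slots \(a\) and \(c\) stand for the positive occurrences, and \(b\) for the negative one. Each clause is a patient who accepts the slots of its literals. The walk-in means are \(H^{-2}\) at \(a\), \(H^{-3}\) at \(b\), and zero elsewhere. A segment has at most \(2H^4\) slots, and \(N=\Theta(nH^4)\).

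*Unsatisfiable case.* Call a segment *conflicted* if \(b\) is booked together with \(a\) or \(c\). Then either every walk-in at \(a\) waits at least \(H^3\), or every walk-in at \(b\) waits at least \(H^4\). Either way the segment contributes at least \(C_WH\) to the cost. Set a variable false exactly when its slot \(b\) is booked. This falsifies at most two clauses per conflicted segment. Hence every schedule has at least \(\varepsilon_1n/2\) conflicts and costs at least \(C_WH\varepsilon_1n/2\).

*Satisfiable case.* Book each clause at a true literal. There are no conflicts, and no booked patient waits. Let \(B_k\) be the number of walk-ins in segment \(k\). Its mean \(\lambda\) satisfies \(\lambda\le\min(1/2,2H^{-2})\).

The queue entering segment \(k\) satisfies \(Q_{k+1}\le(Q_k+B_k-1)^+\). It is dominated by the stationary solution of this recursion, which has mean \(\lambda^2/(2(1-\lambda))\le\lambda^2\) and a bounded second moment. The inherited queue therefore adds at most \(2H^4\lambda^2\le8\) to the expected wait within a segment.

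Starting from an empty queue, the event \(B_k\ge2\) contributes at most \(2H^4\,\mathbb E[B_k(B_k-1)]\le8\). A lone walk-in waits at most one slot if it arrives at \(a\), and at most \(H^3+1\) slots if it arrives at \(b\). Expected overtime and waiting after \(T\) are \(O(1)\), and expected idle time is at most \(4n+1\). Thus \(\mathrm{OPT}\le c_1n\), with \(c_1\) independent of \(H\).

Taking \(H\) to be a large constant proves (b). Taking \(H=n^r\) with \(\varepsilon(4r+1)>1/4\) proves (a). In both cases, counting the conflicts in the returned schedule decides the formula. Q.E.D.

### A.10. Proofs of Corollaries 1 and 2

For Corollary 1, use the sum of the sessions' extensions \(\hat G\) in (P2). Draw one \(\theta\), and choose a separate reference point \(r\) in each session. Different sessions involve disjoint variables, so their interval constraints still form one laminar family and Lemma 3 holds. Lemma 2 does not require equal numbers of appointments, and Lemma 4 does not require \(X^*_T\) to be an integer. The proof of Theorem 1 thus applies session by session, and the fractional numbers of appointments sum to \(N\). The number of distinct cases for \(\theta\) is at most the total number of slots plus one.

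For Corollary 2, we may serve booked patients in order of appointment. Let the \(k\)th to show up arrive at \(a_k\), start at \(s_k\) and need service \(\sigma_k\). Priority gives

\[
\max(a_k,\ s_{k-1}+\sigma_{k-1})\le s_k\le\max(a_k+\sigma_{\max},\ s_{k-1}+\sigma_{k-1}).
\]

By induction, walk-ins delay each \(s_k\) by between \(0\) and \(\sigma_{\max}\). Therefore

\[
0\le F(z)-f\cdot z-G(X(z))=(1-C_W)(\Gamma_S-\Gamma_0)\le(1-C_W)\,pN\sigma_{\max}.
\]

The proof of Theorem 1 uses Assumption 1 only to identify \(F\) with \(f\cdot z+G\). Its guarantee holds for the latter function, and the claim follows. Q.E.D.

### A.11. Proof of Theorem 4

**Part (a).** Replace the booked arrivals in slot \(t\) by \(\sum_ip_{t,i}z_{t,i}\) in the queue recursions with and without walk-ins. Extend the recursions past \(T\) until the queues must be empty. Minimizing the resulting cost over fractional \(z\) is a linear program. Queue lengths are convex in the arrivals, so by Jensen's inequality its value is at most \(\mathrm{OPT}\).

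Book the patients independently according to its solution. Let \(D\) be the largest absolute deviation of cumulative booked arrivals from their mean. By symmetrization, \(\mathbb ED\) is at most twice the expected maximal absolute value of an \(N\)-step simple random walk. Doob's inequality then gives \(\mathbb ED\le4\sqrt N\).

By (2), each queue exceeds its value in the linear program by at most \(2D\). The number of slots in which it is positive is at most the number of patients it serves. The variable \(D\) is independent of the walk-ins, and the linear cost terms are preserved in expectation. The expected excess is thus at most \(2\bar N\,\mathbb ED\).

**Part (b).** We reduce from Exact Cover by 3-Sets (Garey and Johnson 1979), with \(3r\) elements and \(m\ge r\) triples. We may assume that \(m\) is large and every element lies in some triple. Fix an integer \(k\ge3\), and put

\[
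M=m^{2k},\qquad q=m^3\sqrt M,\qquad L=m^6M .
\]

*Construction.* Slots are *risky*, with show-up probability \(1/2\), or *safe*, with probability one. Each triple has an *intake* of \(6M\) slots, alternately risky and safe, beginning with a risky one. The intake is followed by \(L\) safe slots, each with a patient who accepts nothing else, and then by \(N\) empty slots.

Each element has \(4M\) patients, who accept the risky slots of the triples containing it. Another \(6M(m-r)\) patients accept all safe intake slots. No patient accepts both kinds of slot, so the probabilities can equally be attached to patients. There is no overtime and expected idle time is constant, so only waiting matters. Note that \(N=\Theta(mL)\).

*Lower bound.* Suppose intake \(j\) receives \(12M\nu_j\) risky patients. Then \(0\le\nu_j\le1\) and \(\sum_j\nu_j=r\). Let \(A_j\) be the number of arrivals in that intake. The queue is at least \((A_j-6M)^+\) throughout the next \(L\) slots, and \(\sum_j\mathbb E(A_j-6M)=0\).

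A binomial variable with parameters \(n\) and \(1/2\) has median \(n/2\) and mean absolute deviation \(\sqrt{n/(2\pi)}+O(1)\). With \(c_0=\sqrt{3/(2\pi)}\), we obtain

\[
\Gamma\ge\frac L2\sum_j\mathbb E|A_j-6M|\ge L\Big(c_0\sqrt M\sum_j\sqrt{\nu_j}-O(m)\Big).
\]

Each element lies in a triple with \(\nu_j\ge1/(3m)\). If all such triples had \(\nu_j>1-1/(3m)\), there would be at most \(r\) of them, and they would form an exact cover. So if there is no exact cover, some \(\nu_j\) lies in \([1/(3m),\,1-1/(3m)]\). Since \(\sqrt\nu-\nu\ge\nu(1-\nu)/2\) on \([0,1]\), we get \(\sum_j\sqrt{\nu_j}\ge r+1/(9m)\). Hence

\[
\Gamma\ge L\sqrt M\Big(c_0r+\frac{c_0}{9m}-O(m^{-2})\Big).\tag{10}
\]

*Upper bound.* Suppose there is an exact cover. In each intake outside it, book two patients in every safe slot, so the queue never exceeds one. In each intake of the cover, book four patients in every risky slot. Then move those of the last \(q\) risky slots to the first slot.

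Consider an intake of the cover, with \(Z_t\) measured from its start. Let \(D=\max_t|Z_t-\mathbb EZ_t|\). Doob's inequality gives \(\mathbb ED^2\le12M\). We have \(0\le\mathbb EZ_t\le2q+1\), so the queue during the intake is at most \(2q+1+2D\). Also \(\mathbb EZ_t\ge2q\) for \(1\le t\le6M-2q\), and nobody arrives later in the intake. By (2), the queue at its end is at most

\[
(A_j-6M)^++(D-2q)^+ .
\]

The second term has mean at most \(\mathbb ED^2/(8q)\le2M/q\). Clearing the queue in the empty slots costs \(O(M)\) in expectation. Summing over the intakes,

\[
\Gamma\le L\big(c_0r\sqrt M+O(m+mM/q)\big)+O(mMq)=L\sqrt M\big(c_0r+O(m^{-2})\big).\tag{11}
\]

The gap between (10) and (11) is \(\Omega(L\sqrt M/m)=\Omega(m^{k-2}\bar N)\), while \(N=\Theta(m^{2k+7})\). For large \(k\), it exceeds \(N^{1/2-\varepsilon}\bar N\). Schedules can be evaluated by forward recursion, so an algorithm with that error would decide whether an exact cover exists. Q.E.D.
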